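# A Convergence Threshold for Actor-Critic Methods with Mismatched Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which regularizers the critic of an entropy-regularized actor-critic algorithm may use. With a tabular actor and critic, the algorithm converges with probability one on every finite discounted MDP if and only if the critic uses exactly the actor's regularizer, up to a constant. Every other choice has an explicit critical discount factor $\gamma^*<1$. Below it, every MDP has a unique and stable equilibrium. Above it, there is an MDP on which the algorithm converges with probability zero. For the usual entropy bonus, $\gamma^*=0.8335\ldots$ with two actions, and $\gamma^*\to0$ as the number of actions grows. We also prove global convergence under small mismatch. For a natural actor, the largest tolerable mismatch is of order $\sqrt{1-\gamma}$.

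## 1 Introduction

A regularizer enters an actor-critic method twice: in the values that the critic learns, and in the direction that the actor follows. Working in the regularized Markov decision processes (MDPs) of [2], Suttle, Yang, Zhang and Liu [1] analyze the critic for a general regularizer and the actor for entropy. They join the two analyses only when the critic also uses entropy. In practice the two regularizers often differ. A3C [3] and PPO [4] give the actor an entropy bonus but train the critic on unregularized rewards (see also [5]), and [6] advocates separate actor and critic temperatures in discrete soft actor-critic.

The matched case is now well understood, both with exact values [7, 8, 11] and with learned critics [9, 10]. Much less is known under mismatch. Neu, Jonsson and Gómez [12] argue that the entropy bonus may prevent convergence. Asadi and Littman [13] show that the associated Boltzmann backup can have several fixed points, which still allows convergence to one of them. The bounds of [6] contain an additive mismatch term and do not say whether the iterates settle. We know of no proof that mismatch alone can destroy convergence, and of no description of when it does.

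This paper gives both. Sections 2 and 3 describe the setting and the algorithms, which use no projection and no lower bound on action probabilities. In section 4 we find, for every critic regularizer, the exact discount factor at which stability is lost. The failure is dynamic: in our examples the equilibrium is unique and is the optimal entropy-regularized policy. In section 5 we prove global convergence with probability one under small mismatch, with conditions that involve neither the rewards nor the number of states. Section 6 lists what remains open.

## 2 Regularized Markov Decision Processes

### 2.1 Markov Decision Processes

Consider an MDP with finite state space $\mathcal S$, action space $\mathcal A$ of size $A\ge2$, kernel $p$, reward $r$ and discount factor $\gamma\in(0,1)$. A policy $\pi=(\pi_s)_{s\in\mathcal S}$ has state transition matrix $P_\pi$. For $v\in\mathbb R^{\mathcal S}$, let $(Pv)_s\in\mathbb R^A$ have entries $\sum_{s'}p(s'|s,a)v(s')$. Given a restart distribution $\xi$ of full support, the discounted state distribution is
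$$d_\pi^\top=(1-\gamma)\,\xi^\top(I-\gamma P_\pi)^{-1}.$$

When no state is involved, $\pi$ denotes one distribution on $\mathcal A$ with positive entries. We write $\mathcal H$ for entropy, $\sigma$ for the softmax map, $|\cdot|$ for the Euclidean norm, and $\operatorname{osc}x=\max_a x_a-\min_a x_a$. Let $\mathbb T=\{x\in\mathbb R^A:\sum_ax_a=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathbb T$. The matrix $C_\pi=\operatorname{diag}(\pi)-\pi\pi^\top$ annihilates constants, is at least $\min_a\pi_a$ on $\mathbb T$, and satisfies
$$\langle y,C_\pi x\rangle=\sum_{a<a'}\pi_a\pi_{a'}(y_a-y_{a'})(x_a-x_{a'}).\tag{1}$$

### 2.2 Mismatched Regularizers

The actor uses the regularizer $-\mathcal H$. Taking its temperature to be one only fixes the unit of reward. The critic uses a regularizer $\Omega$, which need not be convex.

**Assumption 2.1.** *$\Omega$ is continuous on the simplex and $C^2$ in its interior.*

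The critic's value functions solve
$$v_\pi(s)=\langle\pi_s,q_\pi(s)\rangle-\Omega(\pi_s),\qquad q_\pi(s)=r(s,\cdot)+\gamma(Pv_\pi)_s.\tag{2}$$
Define the *mismatch* $D$, its logit gradient $g(\pi)\in\mathbb T$, and its *size* $\delta\in[0,\infty]$ by
$$D=-\mathcal H-\Omega,\qquad g(\sigma(x))=\nabla_x D(\sigma(x)),\qquad \delta=\sup_\pi\Big(\sum_a \frac{g_a(\pi)^2}{\pi_a}\Big)^{1/2}.$$
For example, a critic at temperature $\tau$ has $\Omega=-\tau\mathcal H$, so $g=(1-\tau)C_\pi\log\pi$ and $\delta^2=(1-\tau)^2\max_\pi\operatorname{Var}_\pi(\log\pi)$. The *entropy bonus* is the case $\tau=0$.

By Cauchy–Schwarz,
$$|\langle g(\pi),x\rangle|\le\delta\operatorname{Var}_\pi(x)^{1/2}\le\tfrac12\delta\operatorname{osc}x.\tag{3}$$
Thus $D$ is $\delta$-Lipschitz for the Fisher–Rao distance $\varrho=2\arccos\sum_a\sqrt{\pi_a\pi'_a}$. We have $\varrho<4$ and $\mathrm{KL}(\pi\|\pi')\ge-2\log\cos(\varrho/2)\ge\varrho^2/4$, so
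$$|D(\pi)-D(\pi')|\le\delta\min\big\{4,\ 2\,\mathrm{KL}(\pi\|\pi')^{1/2}\big\}.\tag{4}$$

## 3 Actor-Critic Algorithms with Two Regularizers

The policy is $\pi_{\theta,s}=\sigma(\theta(s))$ with $\theta\in\mathbb T^{\mathcal S}$. The critic is a table $\omega\in\mathbb R^{\mathcal S\times\mathcal A}$, so no failure below can be attributed to approximation error. We write $v_\theta,q_\theta,d_\theta$ for the quantities belonging to $\pi_\theta$, and $\pi_t$ for $\pi_{\theta_t}$.

At time $t\ge t_0$ the agent draws $a_t\sim\pi_{t,s_t}$ and $s_t'\sim p(\cdot|s_t,a_t)$, and observes $r_t=r(s_t,a_t)+\epsilon_t$. The noise $\epsilon_t$ is bounded, centered, i.i.d. and independent of the other draws. It may be zero. With probability $\gamma$ the next state is $s_{t+1}=s_t'$, and otherwise it is drawn from $\xi$. The critic updates one entry:
$$\omega_{t+1}(s_t,a_t)=(1-\beta_t)\,\omega_t(s_t,a_t)+\beta_t\Big(r_t+\gamma\big[\langle\pi_{t,s_t'},\omega_t(s_t')\rangle-\Omega(\pi_{t,s_t'})\big]\Big).$$
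This is the general-regularizer critic of [1], except that we average over the next action and bootstrap before the restart.

We consider two actors. The *gradient actor* is that of [1], without projection. With $\mathbf e_a$ denoting a coordinate vector, it updates the visited state:
$$\theta_{t+1}(s_t)=\theta_t(s_t)+\alpha_t\big[\omega_t(s_t,a_t)-\log\pi_{t,s_t}(a_t)-1\big](\mathbf e_{a_t}-\pi_{t,s_t}).$$
The *natural actor* updates every state:
$$\theta_{t+1}(s)=\theta_t(s)+\alpha_t\,\xi(s)\big(\Pi\omega_t(s)-\theta_t(s)\big).$$
For uniform $\xi$, this is the regularized natural policy gradient step of [8].

**Assumption 3.1.** *The stepsizes are $\beta_t=c_1t^{-\nu_1}$ and $\alpha_t=c_2t^{-\nu_2}$, with $\frac12<\nu_1<\nu_2<1$, and they lie in $(0,1]$ for $t\ge t_0$.*

On the slow timescale both algorithms follow the ODE
$$\dot\theta(s)=w_\theta(s)\,G(\pi_{\theta,s})\big(q_\theta(s)-\theta(s)\big).\tag{5}$$
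Here $(w_\theta,G(\pi))=(d_\theta,C_\pi)$ for the gradient actor, and $(w_\theta,G(\pi))=(\xi,\Pi)$ for the natural actor.

A point is an equilibrium exactly when $\pi_{\theta,s}=\sigma(q_\theta(s))$ for all $s$. Through $\theta\mapsto v_\theta$, equilibria correspond bijectively to solutions of
$$v(s)=F\big(r(s,\cdot)+\gamma(Pv)_s\big),\qquad F(q)=\log\sum_ae^{q_a}+D(\sigma(q)).\tag{6}$$
Since $F(q)-\max_aq_a$ is bounded, Brouwer's theorem gives at least one.

The next proposition transfers properties of (5) to the iterates. It is proved in sections A.3 and A.4.

**Proposition 3.1.** *The following hold for either actor.*

*(a) Almost surely (a.s.), the iterates are bounded and $\omega_t-q_{\theta_t}\to0$. Almost surely, if $\pi_t$ converges, then $\theta_t$ converges to an equilibrium of (5).*

*(b) If $\theta^*$ is globally asymptotically stable for (5), then $\theta_t\to\theta^*$ a.s.*

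*(c) Suppose all eigenvalues of the Jacobian $J$ of (5) at an equilibrium $\theta^*$ have negative real part. Then, from a fixed neighborhood of $(\theta^*,q_{\theta^*})$, the iterates converge to this point with probability tending to one as $t_0\to\infty$.*

*(d) Suppose $J$ has an eigenvalue with positive real part and none on the imaginary axis, and $\operatorname{Var}\epsilon_t>0$. Then $\mathbb P(\theta_t\to\theta^*)=0$ from every initial condition.*

## 4 The Critical Discount for General Regularizers

With matched regularizers, a small change in an equilibrium policy has no first-order effect on its value. With mismatch it has one, and the effect arrives with a delay because the actor moves gradually. If the action values at a state vary like $e^{\lambda t}$, in that state's own time units, its value responds through the complex vector
$$m(\pi,\lambda)=\pi+G(\pi)\big(\lambda I+G(\pi)\big)^{-1}g(\pi),\qquad\operatorname{Re}\lambda\ge0.$$
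The inverse is taken on the complexification of $\mathbb T$, so the entries of $m$ sum to one. Define
$$L=\sup_{\pi,\ \operatorname{Re}\lambda\ge0}\|m(\pi,\lambda)\|_1\in[1,\infty],\qquad\gamma^*=1/L.$$
These numbers depend only on $A$, $\Omega$ and the choice of actor. The following theorem is our main result. Its proof is in section A.1.

**Theorem 4.1.** *Fix $A$, $\Omega$ and either actor.*

*(i) If $\gamma<\gamma^*$, then for every MDP and every $\xi$, the ODE (5) has exactly one equilibrium. It is locally exponentially stable, and the conclusion of Proposition 3.1(c) holds.*

*(ii) If $\gamma^*<\gamma<1$, there are an MDP, with reward noise $\pm1$, and a restart distribution for which*
$$\mathbb P(\pi_t\text{ converges})=0$$
*for every initial condition and all stepsizes in Assumption 3.1. The rewards do not depend on the state. The ODE has exactly one equilibrium, and it is the optimal entropy-regularized policy.*

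*(iii) $\gamma^*=1$ if and only if $\Omega+\mathcal H$ is constant.*

In section A.2 we evaluate the threshold in two cases.

**Corollary 4.2.** *Let $x_0=1.1996\ldots$ be the positive solution of $x\tanh x=1$.*

*(a) For the entropy bonus and either actor, $\gamma^*=1/x_0=0.8335\ldots$ when $A=2$. When $A\ge3$,*
$$\gamma^*\le\min\{1/x_0,\ 2/\log(A-1)\}.$$

*(b) Let $D=\varepsilon D_0$, where $D_0$ is a fixed mismatch of finite nonzero size. As $\varepsilon\to0$,*
$$1-\gamma^*\ge(c-o(1))\,\delta^2.$$
*Here $c=1/8$ for the natural actor, and $c=c(D_0)>0$ for the gradient actor.*

Thus the entropy bonus can prevent convergence at discount factors such as $0.9$ or $0.99$, for any number of actions. Its coefficient is irrelevant to this conclusion, since the rewards can be rescaled.

## 5 Policy Improvement with Small Mismatch

We turn to convergence from arbitrary initial conditions, beginning with the natural actor. The proof uses the relative entropy potential of [14], and it follows the occupancy-measure viewpoint of [12].

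**Theorem 5.1.** *If $2\gamma\delta^2<1-\gamma$, then on every MDP the equilibrium is unique, and the natural actor converges to it a.s. from every initial condition.*

*Proof.* Let $\theta^*$ be an equilibrium, and mark its policy, values and state distribution with a star. Along (5), write $\pi=\pi_\theta$ and $d=d_\theta$, and set
$$\phi=v_\theta-v^*,\qquad\Delta(s)=D(\pi_s)-D(\pi_s^*),$$
$$\mathcal I=\sum_sd(s)\,\mathrm{KL}(\pi_s\|\pi^*_s),\qquad\mathcal I^*=\sum_sd^*(s)\,\mathrm{KL}(\pi^*_s\|\pi_s).$$
Every entry of $q^*(s)-\log\pi^*_s$ equals $v^*(s)-D(\pi_s^*)$. Hence
$$q_\theta(s)-\log\pi_s=\big(v^*(s)-D(\pi^*_s)\big)\mathbf 1+\gamma(P\phi)_s+\log(\pi_s^*/\pi_s).\tag{7}$$
By (2), the $\pi_s$-average of the left side is $v_\theta(s)-D(\pi_s)$. Therefore
$$(\phi-\gamma P_\pi\phi)(s)=\Delta(s)-\mathrm{KL}(\pi_s\|\pi_s^*),$$
and summing against $d$ gives $(1-\gamma)\xi^\top\phi=d^\top\Delta-\mathcal I$.

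Let $V(\theta)=\sum_s\frac{d^*(s)}{\xi(s)}\mathrm{KL}(\pi_s^*\|\pi_s)$. Using (7) again,
$$\begin{aligned}\dot V&=\sum_sd^*(s)\langle\pi_s-\pi_s^*,\,q_\theta(s)-\log\pi_s\rangle\\&=(1-\gamma)\xi^\top\phi-d^{*\top}\Delta-\mathcal I^*\\&=-(\mathcal I+\mathcal I^*)+(d-d^*)^\top\Delta.\end{aligned}$$

It remains to bound the last term. Since $d=(1-\gamma)\xi+\gamma P_\pi^\top d$, convexity, data processing and the chain rule give
$$\mathrm{KL}(d\|d^*)\le\gamma\big(\mathrm{KL}(d\|d^*)+\mathcal I\big).$$
The same holds with the two policies exchanged. The inequality $(x-y)^2/(x+y)\le\frac12(x-y)\log(x/y)$ then yields
$$\sum_s\frac{(d(s)-d^*(s))^2}{d(s)+d^*(s)}\le\frac{\gamma}{2(1-\gamma)}(\mathcal I+\mathcal I^*).$$
By (4), $\sum_s(d(s)+d^*(s))\Delta(s)^2\le4\delta^2(\mathcal I+\mathcal I^*)$. Cauchy–Schwarz now gives
$$\dot V\le-\Big(1-\delta\sqrt{\tfrac{2\gamma}{1-\gamma}}\Big)(\mathcal I+\mathcal I^*).$$
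The function $V$ is proper, vanishes only at $\theta^*$, and satisfies $\mathcal I^*\ge V\min_s\xi(s)$. So $\theta^*$ is globally asymptotically stable, and Proposition 3.1(b) applies. ∎

Along any ray $D=\varepsilon D_0$, Theorem 5.1 and Corollary 4.2(b) locate the natural actor's tolerance within a factor $4+o(1)$ as $\gamma\to1$. It converges a.s. on every MDP when $\delta\le\sqrt{(1-\gamma)/2}$. It fails a.s. on some MDP at a mismatch of size $(1+o(1))\sqrt{8(1-\gamma)}$.

This potential is not suited to the gradient actor, whose rates change with the policy. Instead we bound how far values can fall. We need a polytope adapted to (1), in the spirit of those used for the Skorokhod problem [15]. For $\eta\ge0$ let
$$K_\eta=\Big\{\frac\eta2\sum_{a<a'}c_{aa'}(\mathbf e_a-\mathbf e_{a'}):\ |c_{aa'}|\le1\Big\}\subset\mathbb T.$$
Its points have oscillation at most $(A-1)\eta$.

**Lemma 5.2.** *Let $\operatorname{osc}b\le\eta$. If $u$ maximizes $\langle y,\cdot\rangle$ over $K_\eta$, then $\langle y,C_\pi(u-b)\rangle\ge0$ for every $\pi$. Consequently, if $x\in\mathbb T$ and $y=x-\operatorname{proj}_{K_\eta}x$, then*
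$$\langle y,C_\pi(b-x)\rangle\le-\big(\min_a\pi_a\big)|y|^2.\tag{8}$$

*Proof.* We may assume $\eta>0$. Extend $c$ antisymmetrically, so that $u_a=\frac\eta2\sum_{a'\ne a}c_{aa'}$. At a maximizer, $c_{aa'}=1$ whenever $y_a>y_{a'}$. For such a pair, $c_{aa''}\ge c_{a'a''}$ for every third action $a''$, and hence $u_a-u_{a'}\ge\eta$. Every term in the expansion (1) of $\langle y,C_\pi(u-b)\rangle$ is therefore nonnegative. For (8), apply this to $u=\operatorname{proj}_{K_\eta}x$. ∎

The *drawdown* of a function $f$ on $[0,T]$ is $\max_{0\le t\le t'\le T}(f(t)-f(t'))$. The next lemma says that a single state amplifies drawdown only at second order.

**Lemma 5.3.** *Let $q:[0,T]\to\mathbb R^A$ be Lipschitz, and let each coordinate have drawdown at most $\eta\le1/(4A^2)$. Suppose $\dot\theta=w(t)C_\pi(q-\theta)$, where $\pi=\sigma(\theta)$ and $w\ge0$ is continuous. Then $\langle\pi,q\rangle+\mathcal H(\pi)$ has drawdown at most $\eta+A^2\eta^2$.*

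*Proof.* Let $\bar q$ be the coordinatewise running maximum of $q$, so that $b=\bar q-q\in[0,\eta]^A$. Define
$$U_t(\vartheta)=\langle\sigma(\vartheta),\bar q(t)\rangle+\mathcal H(\sigma(\vartheta)),\qquad U(t)=U_t(\theta(t)),\qquad W(t)=\max_{u\in K_\eta}U_t(\theta(t)+u).$$
The functions $U\le W$ are Lipschitz, and $\nabla U_t(\vartheta)=C_{\sigma(\vartheta)}(\bar q-\vartheta)$.

We first show that $W$ is nondecreasing. Fix a time at which $W$ and $\bar q$ are differentiable, and a maximizer $u$. Put $\hat\pi=\sigma(\theta+u)$, $x=\bar q-\theta-u$ and $y=C_{\hat\pi}x$. Since $\bar q$ is nondecreasing,
$$\dot W\ge w\langle y,C_\pi x\rangle+w\langle y,C_\pi(u-b)\rangle.$$
The second term is nonnegative by first-order optimality of $u$ and Lemma 5.2. For the first, let $\rho_a=\pi_a/\hat\pi_a$. Both $|\rho_a-1|$ and $|\rho_a^{-1}-1|$ are at most $e^{A\eta}-1\le2A\eta$. Direct computation gives
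$$(C_\pi x)_a=\rho_ay_a-\pi_a\langle\rho-\mathbf 1,y\rangle.$$
Hence $|C_\pi x-y|\le2A\eta(1+\sqrt A)|y|\le|y|$, and the first term is nonnegative too.

Next, consider a time at which $\bar q$ is differentiable and $\dot U<0$. With $z=C_\pi(\bar q-\theta)$ we have $\langle z,z-C_\pi b\rangle<0$, so $|z|\le|C_\pi b|\le\eta/2$. At such a time,
$$W-U=\sum_a(\rho_a^{-1}-1)z_a-\mathrm{KL}(\hat\pi\|\pi)\le A^2\eta^2.$$
If $U$ fell below $U(t_1)-A^2\eta^2$ after some time $t_1$, it would be below that level at such a time $t>t_1$. Then $W(t)<U(t_1)\le W(t_1)$, a contradiction. So $U$ has drawdown at most $A^2\eta^2$. The function in the statement is $U-\langle\pi,b\rangle$, and $\langle\pi,b\rangle\in[0,\eta]$. ∎

**Theorem 5.4.** *If $\delta\le(1-\gamma)^2/(32A^2)$, then on every MDP the equilibrium is unique, and the gradient actor converges to it a.s. from every initial condition.*

*Proof.* The matrix $G(\lambda I+G)^{-1}$ has Euclidean norm at most one, so $L\le1+\sqrt A\,\delta<1/\gamma$. By Theorem 4.1(i), the equilibrium is unique and locally stable. By Proposition 3.1(b), it suffices to show that every orbit of (5) converges.

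The values $q_\theta$ are bounded uniformly in $\theta$, so (8) shows that orbits are bounded. Fix an orbit. Its action probabilities and rates $d_\theta(s)$ are bounded away from zero.

*Step 1: values cannot fall far.* Let $\eta(T)$ be the largest drawdown on $[0,T]$ of any $v_\theta(s)$. This function is continuous, with $\eta(0)=0$. Each coordinate of $q_\theta$ has drawdown at most $\gamma\eta(T)$, and
$$v_\theta(s)=\langle\pi_s,q_\theta(s)\rangle+\mathcal H(\pi_s)+D(\pi_s).$$
Put $\eta_0=(1-\gamma)/(4A^2)$. While $\eta(T)\le\eta_0$, Lemma 5.3 and (4) give
$$\eta(T)\le\gamma\eta(T)+A^2\eta(T)^2+4\delta.$$
This inequality is false at $\eta(T)=\eta_0$. Hence $\eta(T)<\eta_0$ for all $T$, and
$$\eta_\infty:=\max_s\big(\limsup v_\theta(s)-\liminf v_\theta(s)\big)\le\eta_0.$$

*Step 2: small oscillations die out.* Fix $s$ and $\eta'>\gamma\eta_\infty$. There is a constant vector $\bar q$ such that $b=q_\theta(s)-\bar q$ eventually lies in $[0,\eta']^A$. The vector $x=\theta(s)-\Pi\bar q$ solves $\dot x=d_\theta(s)C_{\pi_s}(b-x)$. By (8), its distance to $K_{\eta'}$ tends to zero, so eventually $\operatorname{osc}x\le A\eta'$. Now
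$$v_\theta(s)=\log\sum_ae^{\bar q_a}+\langle\pi_s,b\rangle-\mathrm{KL}(\pi_s\|\sigma(\bar q))+D(\pi_s).$$
The divergence lies in $[0,(\operatorname{osc}x)^2/8]$, and (3) gives $|D(\pi_s)-D(\sigma(\bar q))|\le\frac12\delta\operatorname{osc}x$. Letting $\eta'\downarrow\gamma\eta_\infty$, we obtain
$$\eta_\infty\le\gamma\eta_\infty\big(1+A^2\eta_0/8+A\delta\big)\le\gamma\eta_\infty\big(1+(1-\gamma)/16\big).$$
So $\eta_\infty=0$, and $q_\theta$ converges. Since $\eta'$ can now be arbitrarily small, $\theta(s)\to\Pi\lim q_\theta(s)$. ∎

When $\delta=0$, both theorems apply for every $\gamma$, and (6) is the soft Bellman optimality equation. Together with Theorem 4.1(ii) and (iii), this gives the characterization announced in the abstract.

**Corollary 5.5.** *For either actor, the policies converge a.s. on every finite discounted MDP with $A$ actions, for every restart distribution, if and only if $\Omega=-\mathcal H+\text{constant}$. In that case the limit is the optimal entropy-regularized policy.*

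## 6 Conclusion

Policy evaluation converges for any regularizer, but only the actor's own regularizer can be combined with policy improvement on all MDPs. For every other choice we have found the exact discount factor beyond which stability fails. For the natural actor we have also found the order of the mismatch that global convergence tolerates.

Theorem 4.1(i) is a local statement, and we do not know whether global convergence holds for every $\gamma<\gamma^*$. For the gradient actor, our results place the global tolerance between the orders $(1-\gamma)^2$ and $\sqrt{1-\gamma}$. Our positive results are tabular. The condition in Theorem 5.1 contains neither $|\mathcal S|$ nor $A$, which makes it a natural starting point for continuous spaces.

## A Appendix

### A.1 Proof of Theorem 4.1

**Linearization.** Let $\theta^*$ be an equilibrium, with policy $(\pi_s)$ and rates $w(s)$. Perturb it in a direction $x$, and let $\phi$ be the derivative of $v_\theta$ in that direction. At equilibrium, $q_\theta(s)-\theta(s)$ is a constant vector, which every $G(\pi)$ and every $C_\pi$ annihilates. Differentiating (2) and (5) therefore gives
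$$\phi(s)=\gamma\,\pi_s^\top(P\phi)_s+g(\pi_s)^\top x(s),\qquad (Jx)(s)=w(s)G(\pi_s)\big(\gamma(P\phi)_s-x(s)\big).$$
For $\operatorname{Re}\lambda\ge0$, the equation $Jx=\lambda x$ is equivalent to
$$x(s)=\gamma\big(\tfrac{\lambda}{w(s)}I+G(\pi_s)\big)^{-1}G(\pi_s)(P\phi)_s\quad\text{for all }s.$$
Substituting into the first equation gives
$$\phi(s)=\gamma\,m\big(\pi_s,\lambda/w(s)\big)^\top(P\phi)_s\quad\text{for all }s.\tag{9}$$
Here $\phi=0$ forces $x=0$. Also $x=0$ forces $\phi=\gamma P_\pi\phi$, hence $\phi=0$. So $\lambda$ is an eigenvalue of $J$ if and only if (9) has a nonzero solution.

**Part (i).** We have $\nabla F(q)=m(\sigma(q),0)$, so the right side of (6) is a sup-norm contraction with constant $\gamma L<1$. The equilibrium is therefore unique. Any solution of (9) satisfies $\|\phi\|_\infty\le\gamma L\|\phi\|_\infty$ and so vanishes. All eigenvalues of $J$ thus have negative real part.

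**Part (iii).** If $D$ is constant, then $m=\pi$ and $L=1$. Otherwise $g(\pi)\ne0$ for some $\pi$, and
$$\operatorname{Im}m(\pi,\mathrm i)=-G(I+G^2)^{-1}g(\pi)\neq0.$$
Hence $\|m(\pi,\mathrm i)\|_1>\sum_a\operatorname{Re}m_a=1$.

**Part (ii).** We build a loop of layers that amplifies differences between the values within a layer. Such differences arise only while the policy is moving, so they cannot create additional equilibria.

*Step 1: the MDP.* Since $\gamma L>1$, continuity gives $\pi$ and $\mu_0$ with $\operatorname{Re}\mu_0>0$ and $\gamma\|m(\pi,\mu_0)\|_1>1$. Abbreviate $m(\mu)=m(\pi,\mu)$, $G=G(\pi)$ and $g=g(\pi)\ne0$. By aligning the phases of the $m_a(\mu_0)$, choose $n\ge3$, a primitive $n$th root of unity $\chi$, and integers $k_a$ so that the functions
$$\Lambda_l(\mu)=\gamma\sum_am_a(\mu)\chi^{lk_a}$$
satisfy $|\Lambda_1(\mu_0)|>1$. Note that $\Lambda_0=\gamma$. Let $b$ be a positive multiple of $g-\langle\pi,g\rangle\mathbf 1$ with $\|b\|_\infty\le\frac12$.

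The parameters $N\ge1$ and $\kappa\in(0,2)$ will be chosen in Step 5. The states are the pairs $(i,j)$ with $0\le i\le N$ and $j\in\mathbb Z_n$, and we call $i$ the layer. The rewards are $r(s,a)=\log\pi_a$, and the transitions are as follows.

- For $i\ge1$, action $a$ leads from $(i,j)$ to $(i-1,j+k_a)$.
- From $(0,j)$, action $a$ leads to $(N,j')$ with probability $\frac1n(1+\kappa b_a\operatorname{Re}\chi^{j'})$.

*Step 2: the equilibrium.* Let $v$ solve (6). The states of layer $0$ have identical rewards and transitions, so $v$ is constant on that layer. By induction it is constant on each layer. Thus $(Pv)_s$ is a constant vector for every $s$, and the equilibrium policy is $\pi$ at every state. The same argument applies with $D=0$, so this is also the optimal entropy-regularized policy.

*Step 3: the rates.* Fix $0<\varepsilon\le1-\gamma$. Let $w$ be the probability vector equal to $(1+\varepsilon)\bar w$ at $(0,0)$ and to a constant $\bar w$ elsewhere. For the natural actor take $\xi=w$. For the gradient actor take
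$$\xi=(w-\gamma P_\pi^\top w)/(1-\gamma).$$
Since $\langle\pi,b\rangle=0$, the matrix $P_\pi$ is doubly stochastic. Together with $\gamma(1+\varepsilon)<1$, this shows that $\xi$ is a positive probability vector, and $d_\pi=w$. In both cases the rates at equilibrium are $w$.

*Step 4: the characteristic equation.* Put $\lambda=\bar w\mu$ in (9), and write
$$\hat\phi_i(l)=\frac1n\sum_j\phi(i,j)\chi^{-lj},\qquad Y=\tfrac12\big(\hat\phi_N(1)+\hat\phi_N(-1)\big).$$
On the layers $i\ge1$, equation (9) says $\hat\phi_i(l)=\Lambda_l(\mu)\hat\phi_{i-1}(l)$. On layer $0$ it says
$$\phi(0,j)=\gamma\hat\phi_N(0)+\gamma\kappa Y\,b^\top m\big(\mu/(1+\varepsilon\mathbb 1_{\{j=0\}})\big).$$
Because $\gamma^{N+1}\neq1$, these equations determine $\phi$ uniquely and linearly from a prescribed $Y$. They give $\hat\phi_0(\pm1)=\gamma\kappa YS(\mu)/n$, where
$$S(\mu)=b^\top\big(m(\mu/(1+\varepsilon))-m(\mu)\big).$$
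Comparing with the definition of $Y$, we see that (9) has a nonzero solution exactly when
$$\kappa\Psi_N(\mu)=1,\qquad\Psi_N=\frac{\gamma}{2n}\,S\,\big(\Lambda_1^N+\Lambda_{-1}^N\big).\tag{10}$$
For real $\mu>0$, $b^\top m(\mu)$ is a positive multiple of $g^\top G(\mu I+G)^{-1}g$, which is strictly decreasing. So $S\not\equiv0$. After moving $\mu_0$ slightly, we may assume $S(\mu_0)\ne0$.

*Step 5: an unstable root.* We use a normal-family argument of the kind found in [16]. Suppose that for every $N$ the function $1-\Psi_N$ has no zero in the open right half-plane. Then the functions
$$f_N=N^{-1}\log|1-\Psi_N|$$
are harmonic there. They are uniformly bounded above, since $m$ is bounded.

As $|\mu|\to\infty$ we have $m(\mu)\to\pi$. So $|\Lambda_{\pm1}|<1$ on some closed disk in the half-plane, and $f_N\to0$ on that disk. By Harnack's theorem and the identity theorem for harmonic functions, $f_N\to0$ on the whole half-plane. However, at $\mu_0$,
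$$\limsup_N\big|\Lambda_1^N+\Lambda_{-1}^N\big|^{1/N}=\max\big(|\Lambda_1|,|\Lambda_{-1}|\big)>1,$$
as the poles of the generating function $(1-\Lambda_1z)^{-1}+(1-\Lambda_{-1}z)^{-1}$ show. Hence $\limsup f_N(\mu_0)>0$, a contradiction.

So for some $N$, equation (10) with $\kappa=1$ has a root with positive real part. By the open mapping theorem, the same holds for all $\kappa$ near $1$.

The function $\Psi_N$ is rational, nonconstant and bounded on the closed half-plane. By the maximum principle, its imaginary part cannot vanish identically on the imaginary axis. It therefore takes only finitely many real values there. Choose $\kappa$ near $1$ so that $1/\kappa$ is not one of them. Then $J$ has an eigenvalue with positive real part and none on the imaginary axis. Since the equilibrium is unique, Proposition 3.1(a) and (d) finish the proof. ∎

### A.2 Proof of Corollary 4.2

(a) Let $A=2$, and write $\pi=\frac12(1+\tanh x,\,1-\tanh x)$, where $x\ge0$ by symmetry. For either actor $G$ acts on $\mathbb T$ as a positive scalar. Hence $m=\frac12(1+z,1-z)$, where
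$$z=\tanh x+\zeta\,x\operatorname{sech}^2x$$
and $\zeta$ ranges over the closed disk with diameter $[0,1]$, less the origin.

At $\zeta=1$ we have $dz/dx=2\operatorname{sech}^2x\,(1-x\tanh x)$. So $z$ is largest at $x=x_0$, where it equals $x_0$. Thus $L\ge x_0$.

Conversely, $\|m\|_1\le x_0$ says that $z$ lies in the filled ellipse with foci $\pm1$ and vertices $\pm x_0$. For fixed $x$, the point $z$ lies in a disk with a diameter contained in $[0,x_0]$ and with radius $\frac12x\operatorname{sech}^2x\le\frac14$. The smallest radius of curvature of the ellipse is $(x_0^2-1)/x_0>\frac14$. So the two translates of this disk that touch the vertices from inside lie in the ellipse. By convexity, so does the disk itself. Hence $L=x_0$.

For $A\ge3$, take $\lambda=0$ and let $\pi$ approach an edge of the simplex. This gives $L\ge x_0$. Next let $\pi_1=\frac12$, with the other actions equally likely. Then $g_1=\frac14\log(A-1)$ and
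$$L\ge m_1-\sum_{a>1}m_a=2g_1.$$

(b) Fix $\pi$, and write $m(\pi,\mathrm i)=\pi+\varepsilon u$, where $\sum_au_a=0$. Then
$$\|m(\pi,\mathrm i)\|_1=1+\frac{\varepsilon^2}2\sum_a\frac{(\operatorname{Im}u_a)^2}{\pi_a}+O(|\varepsilon|^3).$$
By the proof of Theorem 4.1(iii), the sum is positive for some $\pi$. For the natural actor, $\varepsilon\operatorname{Im}u=-g(\pi)/2$. Choosing $\pi$ to nearly attain the supremum that defines $\delta$ gives $c=1/8$. ∎

### A.3 Stochastic Approximation Conditions

We prove Proposition 3.1(a) and (b). Let $\mathcal F_t$ be the history up to and including $s_t$.

*Boundedness.* Each critic step is a convex combination. So $\|\omega_t\|_\infty\le B$, where $B$ is the larger of $\|\omega_{t_0}\|_\infty$ and $(\sup|r_t|+\max|\Omega|)/(1-\gamma)$. Each step of the natural actor is also a convex combination, so that actor is bounded.

For the gradient actor, let $V_t=\frac12\sum_s\operatorname{dist}(\theta_t(s),K_{2B})^2$. The update direction has conditional mean $C_{\pi_{t,s_t}}(\omega_t(s_t)-\theta_t(s_t))$. Its conditional second moment is bounded, because $\sum_a\pi_a\log^2\pi_a$ is bounded. Half the squared distance to a convex set has a $1$-Lipschitz gradient, so (8) gives
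$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+C\alpha_t^2.$$
By supermartingale convergence, $\theta_t$ is a.s. bounded.

*Removing the Markov noise.* Put $z_t=(\theta_t,\omega_t)$. Let $\alpha_tf_1(z_t,s_t)$ and $\beta_tf_2(z_t,s_t)$ be the conditional means of the actor and critic increments. Define
$$\bar f_i(z)=\sum_sd_\theta(s)f_i(z,s),\qquad\hat f_i(z,\cdot)=(I-\gamma P_{\pi_\theta})^{-1}f_i(z,\cdot).$$
These functions are $C^2$ in $z$. The state process has kernel $Q_\theta=\gamma P_{\pi_\theta}+(1-\gamma)\mathbf 1\xi^\top$, and $\hat f_i-Q_\theta\hat f_i=f_i-\bar f_i$. Set
$$\tilde\theta_t=\theta_t+\alpha_t\hat f_1(z_t,s_t),\qquad\tilde\omega_t=\omega_t+\beta_t\hat f_2(z_t,s_t),\qquad\tilde z_t=(\tilde\theta_t,\tilde\omega_t).$$
Then $\tilde z_t=z_t+O(\beta_t)$, and
$$\begin{aligned}\tilde\theta_{t+1}&=\tilde\theta_t+\alpha_t\big(\bar f_1(\tilde z_t)+M^1_{t+1}+O(\beta_t)\big),\\ \tilde\omega_{t+1}&=\tilde\omega_t+\beta_t\big(\bar f_2(\tilde z_t)+M^2_{t+1}+O(\beta_t)\big).\end{aligned}\tag{11}$$
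Here $M^i_{t+1}$ is the centered update direction plus $\hat f_i(z_t,s_{t+1})-(Q_{\theta_t}\hat f_i)(z_t,s_t)$, so it is a martingale difference. These differences and the implied constants are bounded when $z_t$ lies in a bounded set.

We use the two-timescale theorem in the following form [17, section 6.1]. Its usual global bounds can be replaced by local ones because the iterates are bounded.

**Theorem A.1.** *Consider (11) with locally Lipschitz $\bar f_1,\bar f_2$, noise as above, stepsizes as in Assumption 3.1, and a.s. bounded iterates. Suppose $\dot\omega=\bar f_2(\theta,\omega)$ has a globally asymptotically stable equilibrium $q_\theta$ that is locally Lipschitz in $\theta$. Then $\tilde\omega_t-q_{\tilde\theta_t}\to0$ a.s. If also $\dot\theta=\bar f_1(\theta,q_\theta)$ has a globally asymptotically stable equilibrium $\theta^*$, then $\tilde\theta_t\to\theta^*$ a.s.*

In our case,
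$$\bar f_2(\theta,\omega)=\operatorname{diag}\big(d_\theta(s)\pi_{\theta,s}(a)\big)(\gamma P'-I)(\omega-q_\theta),$$
where $P'$ is the state-action transition matrix. By Gershgorin's theorem, all eigenvalues of the coefficient matrix have negative real part. Also, $\bar f_1(\theta,q_\theta)$ is the right side of (5). This proves (b) and the first assertion of (a).

If $\pi_t$ converges, then the bounded sequence $\theta_t$ converges too. The series $\sum\alpha_tM^1_{t+1}$ converges a.s. and $\sum\alpha_t=\infty$, so (11) forces the limit to be an equilibrium. ∎

### A.4 Behavior near a Hyperbolic Equilibrium

We prove Proposition 3.1(c) and (d). The change of variables is of the type used in [18], and the last step follows the method of [19].

*Step 1: separating the timescales.* Let $z^*=(\theta^*,q_{\theta^*})$, and put
$$x_t=\tilde\theta_t-\theta^*,\qquad y_t=\tilde\omega_t-q_{\theta^*},\qquad u_t=|x_t|+|y_t|.$$
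Let $B_{ij}$ be the Jacobian blocks of $(\bar f_1,\bar f_2)$ at $z^*$, and let $E=B_{12}B_{22}^{-1}$. Then $J=B_{11}-EB_{21}$. The map $E$ is onto $\mathbb T^{\mathcal S}$, since $B_{12}$ is block diagonal with blocks $w(s)G(\pi_s)$.

Call $t$ *local* if $|z_t-z^*|\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. Put $\rho_t=\alpha_t/\beta_t$, $X_t=x_t-\rho_tEy_t$ and $M=M^1-EM^2$. Since $|\rho_{t+1}-\rho_t|=O(\alpha_t\rho_t)$, at large local times (11) becomes
$$X_{t+1}=X_t+\alpha_t(JX_t+M_{t+1}+R_t),\qquad y_{t+1}=y_t+\beta_t(B_{22}y_t+M^2_{t+1}+R'_t),\tag{12}$$
where
$$|R_t|\le C(\beta_t+\rho_tu_t+u_t^2),\qquad|R_t'|\le C(|X_t|+\beta_t+\rho_tu_t+u_t^2).$$
At nonlocal times, redefine $M^2_{t+1}=0$ and $M_{t+1}=\epsilon_th$, for a fixed vector $h$. Both are then bounded martingale differences on the whole probability space.

*Step 2: a rate estimate.* Neither $J$ nor $B_{22}$ has an eigenvalue on the imaginary axis. Suppose all times $t\ge T$ are local, with $T$ large. Solve each recursion in (12) forward from $T$ on its stable subspace, and backward from infinity on its unstable subspace.

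If $\eta_k$ denotes the stepsize of the recursion, the input at time $k$ enters the solution at time $t$ through a deterministic matrix $\mathcal G_{tk}$ with
$$|\mathcal G_{tk}|\le C\eta_k\exp\Big(-C^{-1}\sum_{j=\min(t,k)}^{\max(t,k)}\eta_j\Big).$$
Because $1/j=o(\eta_j)$, for each fixed $c\ge0$ we have
$$\sum_k|\mathcal G_{tk}|\,k^{-c}\le Ct^{-c},\qquad\sum_k|\mathcal G_{tk}|^2\le C\eta_t,\tag{13}$$
and the initial value contributes at most $C(T/t)^cu_T$.

Fix $0<c<\nu_1/2$. Let $\mathcal E_T$ be the event that the martingale contributions to both solutions are at most $t^{-c}$ for all $t\ge T$. By (13) and Azuma's inequality,
$$\mathbb P(\mathcal E_T\text{ fails})\le\sum_{t\ge T}C\exp(-t^{\nu_1-2c}/C).$$
This is summable in $T$, so a.s. $\mathcal E_T$ holds for all large $T$.

For $\varepsilon>0$, use the sequence norm $\|f\|=\sup_{t\ge T}|f_t|/(t^{-c}+\varepsilon)$. On $\mathcal E_T$, apply the preceding bounds first to $X$ and then to $y$. This gives
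$$\|u\|\le C\big(1+T^cu_T\big)+C(\rho_T+\varepsilon_0)\|u\|,$$
with $C$ independent of $\varepsilon$, of large $T$ and of small $\varepsilon_0$. Absorbing the last term and letting $\varepsilon\to0$, we obtain
$$u_t\le C(1+T^cu_T)\,t^{-c}.\tag{14}$$

*Step 3: part (c).* There is no unstable subspace, so only past inputs enter. Thus, on $\mathcal E_{t_0}$, the bound (14) with $T=t_0$ holds up to and including the first nonlocal time. If $z_{t_0}$ is close enough to $z^*$ and $t_0$ is large, this bound rules out such a time. Hence $z_t\to z^*$ on $\mathcal E_{t_0}$, and $\mathbb P(\mathcal E_{t_0})\to1$.

*Step 4: part (d).* Let $\ell\ne0$ be a complex linear functional with $\ell J=\lambda\ell$ and $\operatorname{Re}\lambda>0$. Choose $h$ in Step 1 so that $\ell h\ne0$. Let $\Gamma=\{\theta_t\to\theta^*\}$.

By part (a), a.s. on $\Gamma$ all large times are local, so (14) applies. We have $\nu_2/2<\nu_1<\nu_2$. Taking $c$ close to $\nu_1/2$ therefore gives $R_t=O(t^{-c'})$ for some $c'>\nu_2/2$. Define
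$$Z_t=\alpha_t^{-1/2}\sum_{k\ge t}\alpha_k\prod_{j=t}^k(1+\lambda\alpha_j)^{-1}\,\ell M_{k+1},\qquad Y_t=\alpha_t^{-1/2}\ell X_t+Z_t.$$
Solving (12) backward and using (13) shows that $Y_t\to0$ a.s. on $\Gamma$.

We now show that the noise keeps $Y_t$ away from zero with probability bounded below. Since $E$ is onto, $\ell E\mathbf e_{s^\circ,a^\circ}\ne0$ for some pair $(s^\circ,a^\circ)$. At local times, $M_{k+1}$ is the sum of $-\epsilon_kE\mathbf e_{s_k,a_k}$ and a term that does not involve $\epsilon_k$. Together with the choice of $h$, this gives a constant $c_3>0$ such that, at all times,
$$\mathbb E\big[|\ell M_{k+1}|^2\mid\mathcal F_k\big]\ge c_3\mathbb 1_{\{s_k=s^\circ\}}.$$
Restarts give $\mathbb P(s_k=s^\circ\mid\mathcal F_{k-1})\ge(1-\gamma)\xi(s^\circ)$. The terms with $t<k\le t+1/\alpha_t$ then show that $\mathbb E[|Z_t|^2\mid\mathcal F_t]\ge c_4>0$ for large $t$.

Also $\mathbb E[Z_t\mid\mathcal F_t]=0$, and Azuma's inequality gives $\mathbb E[|Z_t|^4\mid\mathcal F_t]\le C$. Since $X_t$ is $\mathcal F_t$-measurable,
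$$\mathbb E[|Y_t|^2\mid\mathcal F_t]\ge c_4,\qquad\mathbb E[|Y_t|^4\mid\mathcal F_t]\le C\,\mathbb E[|Y_t|^2\mid\mathcal F_t]^2.$$
By the Paley–Zygmund inequality, $\mathbb P(|Y_t|^2\ge c_4/2\mid\mathcal F_t)\ge c_5>0$. Finally, $\mathbb P(\Gamma\mid\mathcal F_t)\to\mathbb 1_\Gamma$ in $L^1$, so
$$\mathbb P\big(\Gamma\cap\{|Y_t|^2\ge c_4/2\}\big)\ge c_5\,\mathbb P(\Gamma)-o(1).$$
The left side tends to zero, and hence $\mathbb P(\Gamma)=0$. ∎
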